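# Global Convergence of a Step-Controlled Inexact-Restoration Method on Regular Compact Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin and Martínez proved that an inexact-restoration iteration converges if it starts close to a critical pair around which it can be completed. We show that this hypothesis is equivalent to two error bounds, and that their superlinear and quadratic R-rates are Q-rates. We then remove the need for a close initial pair. We assume a compact convex domain, Lipschitz first derivatives, Robinson's constraint qualification on the feasible set, and isolated critical pairs that satisfy an error bound. The subproblems are solved with a Cauchy-type decrease, in a region whose radius is a small constant or is halved according to the distance traveled. Provided that its iterations are completed, the method converges from any initial pair, with the local rates, although it uses no merit function or filter. For semialgebraic domains and smooth constraints, the regularity assumptions hold for almost every linear perturbation of the problem.

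**Key words:** Inexact restoration, steplength control, global convergence, error bounds, order of convergence.

## 1 Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $m\ge1$, have Lipschitz first derivatives on $\Omega$.

An iteration of an inexact-restoration (IR) method first reduces infeasibility and then approximately minimizes a Lagrangian on a linearization of the constraints. To obtain convergence from remote points, the trial steps are normally submitted to a merit function ([2, 3, 4, 5, 6]) or to a filter ([7]).

Birgin and Martínez ([1]) studied the iteration without such tests. Their main result, Theorem 2.3 of [1], assumes that the iteration can be completed near a critical pair and that the initial pair is close to it. It gives R-linear convergence, which becomes R-superlinear or R-quadratic when the two phases are solved accurately.

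In their experiments the same iteration, with only a fixed bound on the tangent step, was as robust as a globally convergent code. They suggested that steplength control is the essential part of globalization. Their theorem does not explain this behavior. It is local, its hypothesis is verified only under nonsingularity conditions, and it requires a stability inequality that the implementation does not enforce.

We improve the theorem in three ways.

1. Its hypothesis is equivalent to an error bound for the feasible set together with one for the set of critical pairs. Under the same hypothesis, the fast rates are Q-rates (Theorems 2.1 and 2.2).

2. Steplength control makes the convergence global. Suppose that $\Omega$ is compact, that Robinson's constraint qualification holds on the feasible set, and that the critical pairs are isolated and satisfy the hypothesis of [1]. Let the radius be a small constant, or let it follow a halving rule that needs no problem constants. Then every infinite sequence generated by Algorithm 3.1 converges with the local rates, whatever the initial point and multiplier (Theorem 4.2). The algorithm asks for a Cauchy-type decrease in each subproblem and does not impose the stability inequality. For a small constant radius, isolatedness can be dropped if one switches to the iteration of [1] at the end (Theorem 4.3).

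3. The hypothesis of [1] holds at every critical pair for almost every linear perturbation of (1). If $\Omega$ is also compact and semialgebraic and $h$ is of class $C^n$, all the regularity assumptions of item 2 hold for almost every perturbation that is feasible (Theorem 5.1).

The closest local results for IR are those of Izmailov, Kurennoy and Solodov ([8]) and of Fernández, Pilotta and Torres ([9]), which rely on second derivatives and second-order sufficiency. Local theories based on error bounds exist for other Newtonian methods; see [10] and the recent papers [11, 12]. The global IR theories cited above need less regularity than ours, but they depend on acceptance tests.

Gratton and Toint ([13]) avoid merit functions and filters by means of AdaGrad steplengths, in a first-order method for full-rank equality constraints. Minimization over balls of prescribed radius is studied in [14] for unconstrained problems. We know of no earlier global convergence theorem for the step-controlled IR method.

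Section 2 contains the local theory. The algorithm is defined in Section 3 and analyzed in Section 4. Section 5 deals with genericity and counterexamples, and Section 6 contains the conclusions.

## 2 Local Convergence of Inexact Restoration

Norms are Euclidean, $P$ is the projection on $\Omega$, and $N_\Omega(x)$ is the normal cone. The functions $f$ and $h$ are continuously differentiable on an open set containing $\Omega$, and $\nabla h(x)=h'(x)^T$. For some $\gamma>0$ and all $y,z\in\Omega$,

$$\|\nabla f(z)-\nabla f(y)\|\le\gamma\|z-y\|,\qquad \|\nabla h(z)-\nabla h(y)\|\le\gamma\|z-y\|. \tag{2}$$

Consequently,

$$\|h(z)-h(y)-h'(y)(z-y)\|\le\gamma\|z-y\|^2, \tag{3}$$

and the same holds for $f$. We write $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Its gradient $\nabla L$ with respect to $x$ has Lipschitz constant $\gamma(1+\|\lambda\|)$ in $x$.

For a pair $w=(x,\lambda)\in\Omega\times\mathbb R^m$, define

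$$G(w)=P(x-\nabla L(w))-x,\qquad R(w)=\|h(x)\|+\|G(w)\|,$$

$$S(w)=\|h(x)\|+\operatorname{dist}(-\nabla L(w),N_\Omega(x)).$$

The function $R$ is locally Lipschitz. Since $P(x+u)=x$ for $u\in N_\Omega(x)$, we have

$$\|P(x-\xi)-x\|\le\|\xi+u\|\qquad\text{for all }\xi\in\mathbb R^n,\ u\in N_\Omega(x). \tag{4}$$

In particular, $R\le S$. The feasible set is denoted by $F$, and the set of *critical pairs* is $Z=\{w\mid R(w)=0\}$.

Let $\theta,\eta\in[0,1)$ and $K_1,K_2,K_3>0$. The IR iteration of [1] goes from $w=(x,\lambda)$ to $w^+=(z,\mu)$ through a point $y$, where $y,z\in\Omega$ and

$$\|h(y)\|\le\theta\|h(x)\|,\qquad\|y-x\|\le K_1\|h(x)\|, \tag{5}$$

$$\|h'(y)(z-y)\|\le K_2\|G(y,\lambda)\|^2, \tag{6}$$

$$\|P(z-\nabla L(z,\lambda)-\nabla h(y)(\mu-\lambda))-z\|\le\eta\|G(y,\lambda)\|, \tag{7}$$

$$\|z-y\|+\|\mu-\lambda\|\le K_3\|G(y,\lambda)\|. \tag{8}$$

Condition (8) is the stability inequality. We say that **Hypothesis H** holds at $\bar w\in Z$ if (5)–(8) can be satisfied for every pair $w$ in a neighborhood of $\bar w$. This is the hypothesis of Theorem 2.3 of [1].

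The first lemma is a variant of Theorems 2.1 and 2.2 of [1], with (8) replaced by a weaker bound.

**Lemma 2.1.** Let $\Lambda,K>0$ and $\max\{\theta,\eta\}<\tau<1$. There exist $\beta\ge1$ and $\varepsilon_0,C>0$ with the following property. Suppose that $\|\lambda\|\le\Lambda$, that (5)–(7) hold with tolerances $\theta'\le\theta$ and $\eta'\le\eta$, and that $\|w^+-w\|\le KR(w)$. Then

$$R(w^+)\le C\,(\theta'+\eta'+R(w))\,R(w).$$

Moreover, $D(w)=\beta\|h(x)\|+\|G(w)\|$ satisfies $D(w^+)\le\tau D(w)$ if $R(w)\le\varepsilon_0$.

*Proof.* By (3), (5) and (6),

$$\|h(z)\|\le\theta'\|h(x)\|+K_2\|G(y,\lambda)\|^2+\gamma\|z-y\|^2. \tag{9}$$

The vector $\nabla L(z,\mu)$ differs from $\nabla L(z,\lambda)+\nabla h(y)(\mu-\lambda)$ by $(\nabla h(z)-\nabla h(y))(\mu-\lambda)$. Since $P$ is nonexpansive, (7) gives

$$\|G(z,\mu)\|\le\eta'\|G(y,\lambda)\|+\gamma\|z-y\|\,\|\mu-\lambda\|. \tag{10}$$

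With $c_1=K_1(2+\gamma+\gamma\Lambda)$, (2) and (5) yield

$$\|G(y,\lambda)\|\le\|G(w)\|+c_1\|h(x)\|. \tag{11}$$

Both $\|z-y\|$ and $\|\mu-\lambda\|$ are at most $(K+K_1)R(w)$. So the quadratic terms in (9) and (10) are $O(R(w)^2)$, which proves the first assertion.

Choose $\beta\ge1$ such that $\tau'=\max\{\theta+c_1/\beta,\eta\}<\tau$. Then $D(w^+)\le\tau'D(w)+O(R(w)^2)$. Since $R\le D$, the second assertion follows. □

**Theorem 2.1.** Assume that Hypothesis H holds at $\bar w$. If $w_0$ is close enough to $\bar w$, the iteration (5)–(8) can be continued indefinitely. Every resulting sequence converges to a critical pair $w_*$, with $\|w_0-w_*\|\le CR(w_0)$ and

$$\limsup_{k\to\infty}\|w_k-w_*\|^{1/k}\le\max\{\theta,\eta\}. \tag{12}$$

If iteration $k$ meets its conditions with tolerances $\theta_k\le\theta$ and $\eta_k\le\eta$, then

$$\|w_{k+1}-w_*\|\le C\,(\theta_k+\eta_k+\|w_k-w_*\|)\,\|w_k-w_*\|. \tag{13}$$

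Thus the convergence is Q-superlinear if $\theta_k+\eta_k\to0$, and Q-quadratic if $\theta_k+\eta_k=O(R(w_k))$.

*Proof.* Take $\Lambda=\|\bar\lambda\|+1$. By (5), (8) and (11), Lemma 2.1 applies with $K=K_1+K_3(1+c_1)$. If $w_0$ is close enough to $\bar w$, induction gives

$$D(w_{k+1})\le\tau D(w_k),\qquad\|w_{k+1}-w_0\|\le KD(w_0)/(1-\tau),$$

so the iterates remain in the region where H holds. They form a Cauchy sequence, and the limit $w_*$ is critical.

Summing the steps from $k$ on, we obtain

$$\|w_k-w_*\|\le K\beta R(w_k)/(1-\tau).$$

Also $R(w_k)\le C\|w_k-w_*\|$. These two bounds and Lemma 2.1 give (13). Applying the lemma to the tail of the sequence with $\tau$ arbitrarily close to $\max\{\theta,\eta\}$ gives (12). □

Convergence and (12) are due to [1]. Estimate (13) strengthens Theorems 2.4 and 2.5 of [1]; the tail summation is as in [10].

**Theorem 2.2.** Hypothesis H holds at $\bar w\in Z$ for some values of the parameters if and only if there exists $\kappa>0$ such that, for all pairs $w=(x,\lambda)$ near $\bar w$,

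$$\operatorname{dist}(x,F)\le\kappa\|h(x)\|\qquad\text{and}\qquad\operatorname{dist}(w,Z)\le\kappa R(w). \tag{14}$$

In that case it holds with $\theta=0$ and any $\eta\in(0,1)$, and the iterations can be chosen so that the convergence is Q-quadratic.

*Proof.* Assume H. The second bound is contained in Theorem 2.1. For the first, apply (5) repeatedly, starting from $x$ near $\bar x$. The total displacement is at most $K_1\|h(x)\|/(1-\theta)$. So the process stays near $\bar x$ and converges to a point of $F$.

Conversely, assume (14). Let $y$ be a point of $F$ nearest to $x$, and let $(z,\mu)$ be a critical pair nearest to $(y,\lambda)$. Put $g=\|G(y,\lambda)\|=R(y,\lambda)$. Then (5) holds with $\theta=0$ and $K_1=\kappa$, and (8) holds with $K_3=2\kappa$.

Since $h(z)=h(y)=0$, (3) gives (6) with $K_2=\gamma\kappa^2$. Since $G(z,\mu)=0$, the left-hand side of (7) is at most $\gamma\|z-y\|\|\mu-\lambda\|\le\gamma\kappa^2g^2$. Thus (7) holds with the tolerance $\gamma\kappa^2g=O(R(w))$, which is smaller than any given $\eta>0$ near $\bar w$. □

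## 3 The Step-Controlled Algorithm

From now on $\Omega$ is compact and $F\ne\emptyset$. The parameters are $\theta,\eta\in[0,1)$, $K_1,K_2>0$, $K_0\ge1$ and $K_4\ge0$. The following steps lead from $w_k=(x_k,\lambda_k)$ and a radius $\Delta_k>0$ to $w_{k+1}$.

**Algorithm 3.1.**

**Step 1.** *Feasibility Phase.* Compute $y_k\in\Omega$ that satisfies (5) with $x=x_k$.

**Step 2.** *Optimality Phase.* Choose a closed convex set $B_k$ that contains the ball of center $y_k$ and radius $\Delta_k$, and is contained in the concentric ball of radius $K_0\Delta_k$. Put $g_k=\min\{\Delta_k,\|G(y_k,\lambda_k)\|\}$. Solve approximately

$$\min_z L(z,\lambda_k)\quad\text{s.t.}\quad h'(y_k)(z-y_k)=0,\ z\in\Omega\cap B_k. \tag{15}$$

More precisely, find $x_{k+1}\in\Omega\cap B_k$, $\lambda_{k+1}\in\mathbb R^m$, $u_k\in N_\Omega(x_{k+1})$ and $v_k\in N_{B_k}(x_{k+1})$ such that

$$\|h'(y_k)(x_{k+1}-y_k)\|\le K_2g_k^2, \tag{16}$$

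$$\|\nabla L(x_{k+1},\lambda_k)+\nabla h(y_k)(\lambda_{k+1}-\lambda_k)+u_k+v_k\|\le\eta g_k, \tag{17}$$

and, for every feasible point $p$ of (15),

$$L(x_{k+1},\lambda_k)\le L(p,\lambda_k)+K_4(1+\|\lambda_k\|)\|p-y_k\|^2. \tag{18}$$

The new pair is always accepted. We write

$$a_k=\|h(x_k)\|,\qquad t_k=\|x_{k+1}-y_k\|.$$

Iteration $k$ is called *free* if $v_k=0$, and *binding* otherwise. A binding iteration has $t_k\ge\Delta_k$. We consider two rules for the radius.

**Rule 1.** $\Delta_k=\Delta$ for all $k$.

**Rule 2.** Start with any $\Delta_0>0$. Halve the radius whenever the sum of the lengths $t_j$ since its last change exceeds the reciprocal of its current value.

**Remark 3.1.** Condition (18) does not require global minimization. Let $q$ minimize $\langle\nabla L(y_k,\lambda_k),q-y_k\rangle+\frac\sigma2\|q-y_k\|^2$ on the feasible set of (15), with $\sigma=\gamma(1+\|\lambda_k\|)$. Two applications of the descent lemma give $L(q,\lambda_k)\le L(p,\lambda_k)+\sigma\|p-y_k\|^2$ for every feasible $p$. So any point that is at least as good as one projected-gradient step satisfies (18) with $K_4=\gamma$. Finding $\sigma$ by backtracking only changes $K_4$, whose value need not be known.

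**Remark 3.2.** The implementation in Section 3 of [1] uses a box $\Omega$, cubes $B_k$ and a fixed step parameter. If the box is bounded and the subproblems are solved to global optimality, it is an instance of Algorithm 3.1 with Rule 1 and $K_4=0$. Its inexact stopping tests are weaker than (16)–(18), and Example 5.3 shows that they are not sufficient by themselves.

We use two assumptions.

**A1.** If $x\in F$ and $-\nabla h(x)\nu\in N_\Omega(x)$, then $\nu=0$.

**A2.** For each $w_*\in Z$ there exists $\kappa_*>0$ such that $\|w-w_*\|\le\kappa_*R(w)$ for all pairs $w$ near $w_*$.

By separation, the condition in A1 at a point $x$ is equivalent to Robinson's constraint qualification $0\in\operatorname{int}h'(x)(\Omega-x)$. At a feasible point, this qualification implies the first bound in (14) locally ([15]). Hence, by Theorem 2.2, under A1 Assumption A2 says exactly that each critical pair is isolated and satisfies Hypothesis H. No second derivatives are involved, and critical points need not be minimizers.

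**Lemma 3.1.** Assume A1. Then $Z$ is nonempty and compact, and there exist $\bar a,c_0>0$ such that

$$\|\nu\|\le c_0\|\nabla h(x)\nu+u\|\quad\text{if }x\in\Omega,\ \|h(x)\|\le\bar a,\ u\in N_\Omega(x),\ \nu\in\mathbb R^m. \tag{19}$$

If A2 also holds, then $Z$ is finite and distinct critical pairs have distinct primal parts. Moreover, there exist $\kappa,\delta_0>0$ such that, for all pairs $w=(x,\lambda)$,

$$\operatorname{dist}(w,Z)\le\kappa S(w)\quad\text{if }\|h(x)\|\le\bar a, \tag{20}$$

$$\|x-x_*\|+\|\lambda-\lambda_*\|\le\kappa S(w)\quad\text{if }w_*\in Z,\ \|x-x_*\|\le\delta_0. \tag{21}$$

*Proof.* If (19) failed, there would be points $x_j$ with $h(x_j)\to0$, unit vectors $\nu_j$, and $u_j\in N_\Omega(x_j)$ with $\nabla h(x_j)\nu_j+u_j\to0$. Since $N_\Omega$ has closed graph, a convergent subsequence would contradict A1.

A minimizer of (1) has a multiplier by A1, so $Z\neq\emptyset$. With $M=\max_\Omega\|\nabla f\|$, (19) gives $S(w)\ge\|\lambda\|/c_0-M$ when $\|h(x)\|\le\bar a$. Therefore the closed set $Z$ is bounded.

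Under A2 the points of $Z$ are isolated, so $Z$ is finite. The multipliers of a given point form a convex set, so there is only one.

The lower bound for $S$ proves (20) for large $\|\lambda\|$. On the remaining compact set, $\operatorname{dist}(w,Z)/R(w)$ is bounded near $Z$ by A2, and elsewhere by continuity. This proves (20).

Choose $\delta_0$ so that critical points are at least $2\delta_0$ apart and $\|h\|\le\bar a$ within distance $\delta_0$ of them. Let $\|x-x_*\|\le\delta_0$. If $w_*$ is not a nearest critical pair to $w$, then $\operatorname{dist}(w,Z)\ge\delta_0$. In either case,

$$\|w-w_*\|\le(1+\operatorname{diam}Z/\delta_0)\operatorname{dist}(w,Z).$$

So (21) follows after enlarging $\kappa$. □

**Remark 3.3.** Under A1, an admissible iteration exists at every pair if $K_1$ is large enough. Indeed, by compactness the first bound in (14) holds on all of $\Omega$, so Step 1 has a solution with $h(y_k)=0$. Whenever $\|h(y_k)\|\le\bar a$, (19) gives Robinson's qualification for (15). A global minimizer of (15), with its multipliers, then satisfies (16)–(18) with zero errors. As in [1], a particular restoration solver may still fail, so our theorems concern the iterations that are completed.

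## 4 Convergence from Arbitrary Initial Points

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem and on $\theta,\eta,K_0,K_1,K_2,K_4$. They do not depend on the radius or on the initial pair.

Within one iteration we abbreviate $y=y_k$, $z=x_{k+1}$, $\lambda=\lambda_k$, $\mu=\lambda_{k+1}$, $u=u_k$ and $v=v_k$. If $e$ is the vector whose norm appears in (17), then $\|e\|\le\Delta_k$ and

$$\nabla L(z,\mu)+u=e-v+(\nabla h(z)-\nabla h(y))(\mu-\lambda). \tag{22}$$

**Lemma 4.1.** Assume A1. There exist $\Lambda>0$ and $\Delta'\in(0,1]$ such that the inequalities

$$a_k\le\bar a,\qquad\|\lambda_k\|\le\Lambda \tag{23}$$

are preserved by every iteration with $\Delta_k\le\Delta'$. If $\Delta_k\le\Delta'$ for all large $k$, then (23) holds for all large $k$.

*Proof.* By (3), (5) and (16),

$$a_{k+1}\le\theta a_k+(K_2+\gamma K_0^2)\Delta_k^2. \tag{24}$$

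Requiring $(K_2+\gamma K_0^2)\Delta'^2\le(1-\theta)\bar a/2$ proves the assertions about $a_k$.

Now multiply the identity

$$\nabla f(z)+\nabla h(y)\mu+u+v=e-(\nabla h(z)-\nabla h(y))\lambda$$

by $z-y$. We have $\langle u,z-y\rangle\ge0$. Since $B_k$ contains the ball of radius $\Delta_k$ about $y$, we also have $\langle v,z-y\rangle\ge\Delta_k\|v\|$. Using (16) and $t_k\le K_0\Delta_k$, we get

$$\Delta_k\|v\|\le\langle\nabla f(z),y-z\rangle+C\Delta_k^2(1+\|\lambda\|+\|\mu\|). \tag{25}$$

If $a_{k+1}\le\bar a$, then (19) and (22) give

$$\|\mu\|\le c_0\big(M+\Delta_k+\|v\|+\gamma t_k(\|\lambda\|+\|\mu\|)\big). \tag{26}$$

Together, (25) and (26) yield $\|\mu\|\le C_1+C_1\Delta_k(\|\lambda\|+\|\mu\|)$ for a constant $C_1$. If $C_1\Delta'\le1/3$, it follows that $\|\mu\|\le\frac32C_1+\frac12\|\lambda\|$. We take $\Lambda=3C_1+1$. □

**Lemma 4.2.** Assume A1. Let the radius be a constant $\Delta\le\Delta'$, and let (23) hold for $k=0$. There exist a constant $C_2\ge1$ and an index $k_1\le C/\Delta$ such that, for $k\ge k_1$,

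$$a_k\le C\Delta^2,\qquad\|y_k-x_k\|\le C\Delta^2,\qquad\|x_{k+1}-x_k\|\le C\Delta, \tag{27}$$

$$f(x_{k+1})\le f(x_k)-\Delta\|v_k\|+C_2\Delta^2, \tag{28}$$

$$S(w_{k+1})\le C(\|v_k\|+\Delta). \tag{29}$$

If A2 also holds and $w_*$ is a critical pair nearest to $w_{k+1}$, then

$$\|w_{k+1}-w_*\|\le C(\|v_k\|+\Delta),\qquad|f(x_{k+1})-f(x_*)|\le C(\|v_k\|+\Delta)^2. \tag{30}$$

*Proof.* By (24), $a_k\le\theta^k\bar a+C\Delta^2$. This and (5) give (27) after $O(1+\log(1/\Delta))$ iterations.

The multipliers are bounded by $\Lambda$, and

$$\langle\nabla f(z),y-z\rangle\le f(y)-f(z)+\gamma t_k^2,\qquad f(y)\le f(x_k)+C\Delta^2.$$

So (28) follows from (25).

Put $s=\|v\|+\Delta$. By (22), $\|\nabla L(z,\mu)+u\|\le Cs$. This proves (29) and, by (20), the first part of (30).

Let $r=\|z-x_*\|$, so that $r\le Cs$. Since $\langle\nabla L(w_*),z-x_*\rangle\ge0$, we have $L(z,\lambda_*)\ge f(x_*)-Cr^2$. Since $\langle u,x_*-z\rangle\le0$, we also have

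$$f(x_*)\ge L(z,\mu)+\langle\nabla L(z,\mu),x_*-z\rangle-Cr^2\ge L(z,\mu)-Csr-Cr^2.$$

Both $L(z,\lambda_*)$ and $L(z,\mu)$ differ from $f(z)$ by at most $C\Delta^2$. This proves the second part of (30). □

The next lemma shows that, near a critical pair, free iterations satisfy a substitute for (8) automatically.

**Lemma 4.3.** Assume A1 and A2. There exist $\delta_1,K>0$ such that the following holds for any radius. If iteration $k$ is free and $w_k,w_{k+1}$ are within distance $\delta_1$ of the same $w_*\in Z$, then (5)–(7) hold and $\|w_{k+1}-w_k\|\le KR(w_k)$.

*Proof.* Conditions (6) and (7) follow from (16), (17) and (4).

Put $d=\|w_k-w_*\|$ and $d^+=\|w_{k+1}-w_*\|$. By (5) and (11), $\|G(y,\lambda)\|\le Cd$ and $\|z-y\|+\|\mu-\lambda\|\le C(d+d^+)$. Hence A2, (9) and (10) give

$$d^+\le CR(w_{k+1})\le Cd+C(d+d^+)^2\le Cd+2C\delta_1(d+d^+).$$

For small $\delta_1$ this implies $d^+\le Cd$. Finally, $d\le CR(w_k)$ by A2. □

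Close to a critical pair, the error $C_2\Delta^2$ in (28) is as large as the decrease we need. There we use the Lagrangian with the optimal multiplier and a proximal comparison point, in the spirit of [16].

**Lemma 4.4.** Assume A1 and A2, and let $w_*\in Z$. Put

$$\ell(x)=L(x,\lambda_*)-f(x_*),\qquad\Gamma=\gamma(1+\|\lambda_*\|),$$

and fix $\rho\ge2\Gamma$. There exist $\delta,c,C>0$, depending on $\rho$, with the following property. Let $x,y\in\Omega$ be within distance $\delta$ of $x_*$, and let $p$ minimize

$$\psi(q)=\ell(q)+\rho\|q-x\|^2\quad\text{s.t.}\quad q\in\Omega,\ h'(y)(q-y)=0.$$

Put $\alpha=\|h(y)\|+\|h'(y)(x-y)\|+\|x-y\|^2$. Then

$$\tfrac\rho2\|p-x\|^2\le\ell(y)+\rho\|y-x\|^2+\Gamma\|x-x_*\|^2, \tag{31}$$

$$\psi(p)\le\ell(x)-c\|x-x_*\|^2+C\alpha^2. \tag{32}$$

*Proof.* Since $w_*$ is critical,

$$\ell(p)\ge-\tfrac\Gamma2\|p-x_*\|^2\ge-\Gamma\|p-x\|^2-\Gamma\|x-x_*\|^2.$$

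Together with $\psi(p)\le\psi(y)$, this gives (31). In particular, $p$ is arbitrarily close to $x_*$ if $\delta$ is small.

For small $\delta$ we have $\|h(y)\|\le\bar a$. By (19), there exist $\nu\in\mathbb R^m$ and $u\in N_\Omega(p)$ such that

$$\nabla\ell(p)+2\rho(p-x)+\nabla h(y)\nu+u=0.$$

With $s=\|p-x\|$, it follows that

$$S(p,\lambda_*+\nu)\le\|h(y)\|+\gamma\|p-y\|^2+2\rho s+\gamma\|p-y\|\|\nu\|.$$

Take $\delta$ so small that $\|p-x_*\|\le\delta_0$, $s\le1$ and $\kappa\gamma\|p-y\|\le1/2$. Then (21) and $\|p-y\|^2\le2s^2+2\|x-y\|^2$ give

$$\|x-x_*\|+\|\nu\|\le C(s+\alpha). \tag{33}$$

Since $h'(y)(x-p)=h'(y)(x-y)$ and $\langle u,x-p\rangle\le0$, we have $\langle\nabla\psi(p),x-p\rangle\ge-\|\nu\|\alpha$. Therefore,

$$\ell(x)=\psi(x)\ge\psi(p)-\|\nu\|\alpha+\tfrac\rho2s^2.$$

By (33), $\|\nu\|\alpha\le\frac\rho4s^2+C\alpha^2$ and $s^2\ge c\|x-x_*\|^2-\alpha^2$. This proves (32). □

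We can now describe the whole path. A *run* is a set of consecutive iterations.

**Theorem 4.1.** Assume A1 and A2. There exist $\bar\Delta\in(0,\Delta']$ and $C>0$ with the following property. Consider a finite or infinite sequence generated by Algorithm 3.1 with a constant radius $\Delta\le\bar\Delta$, from a pair that satisfies (23). Then:

(a) Apart from at most $C/\Delta$ iterations, the sequence consists of at most $C$ runs of free iterations. Each run stays within distance $C\Delta$ of one critical pair.

(b) $\sum_kt_k\le C$.

(c) For $0<\varepsilon<1/3$, at most $C(1/\Delta+\log(1/\varepsilon))$ iterations have $R(w_k)>\varepsilon$. If $\theta=\eta=0$, the bound is $C(1/\Delta+\log\log(1/\varepsilon))$.

*Proof.* We discard the first $k_1$ iterations, so that Lemma 4.2 applies. The threshold $\bar\Delta$ will be reduced finitely many times.

Call iteration $k$ *strong* if $\|v_k\|\ge2C_2\Delta$, and *weak* otherwise. By (28), a strong iteration satisfies

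$$f(x_{k+1})\le f(x_k)-\tfrac12\Delta\|v_k\|\le f(x_k)-\Delta^2. \tag{34}$$

By (30), for a weak iteration there exists $w_*\in Z$, unique for small $\Delta$, such that

$$\|w_{k+1}-w_*\|\le C_3\Delta,\qquad|f(x_{k+1})-f(x_*)|\le C_3\Delta^2. \tag{35}$$

In this case we say that the iteration is weak *at* $w_*$.

*Runs of strong iterations.* We use a desingularizing function of Łojasiewicz type (see [17]). Let $\phi(s)=\operatorname{sign}(s)\sqrt{|s|}$ and

$$\Theta(s)=\sum_{w_*\in Z}\phi(s-f(x_*)).$$

This function is increasing, and it is bounded on $f(\Omega)$.

For a strong iteration, $\|v_k\|\ge2\Delta$. By (30), for some $w_*\in Z$, the interval of length $\frac12\Delta\|v_k\|$ that begins at $f(x_{k+1})-f(x_*)$ lies in $[-C\|v_k\|^2,C\|v_k\|^2]$. On this interval $\phi$ increases at a rate of at least $c/\|v_k\|$. Thus, by (34),

$$\Theta(f(x_k))-\Theta(f(x_{k+1}))\ge c\Delta.$$

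So a run of strong iterations has at most $C/\Delta$ members.

*Visits to critical pairs.* Let $i<j$ be successive weak iterations, at $w_*$ and $w_*'$ respectively. By (28), (34) and (35),

$$f(x_*')\le f(x_*)-(j-i-1)\Delta^2+(C_2+2C_3)\Delta^2. \tag{36}$$

If $w_*'\ne w_*$, then $x_*'\ne x_*$, and (27) gives $j-i\ge c/\Delta$. For small $\Delta$, (36) then implies $f(x_*')<f(x_*)$. Hence, after a weak iteration at another pair, there are no more weak iterations at $w_*$.

If $w_*'=w_*$, then (36) gives $j-i\le C$. So $x_{i+1},\dots,x_{j+1}$ are within distance $C\Delta$ of $x_*$. For $i<k\le j$,

$$f(x_{i+1})\ge f(x_k)\ge f(x_j)\ge f(x_{j+1})-C_2\Delta^2,$$

so all these values are within $C\Delta^2$ of $f(x_*)$. Now (28) gives $\|v_k\|\le C\Delta$ for $i<k\le j$, and (29) and (21) give $\|w_{k+1}-w_*\|\le C\Delta$.

Define the *visit* to $w_*$ as the run that begins just after the first weak iteration at $w_*$ and ends with the last one. It is infinite if there is no last one. We have shown that, for every iteration $k$ of the visit and for $l\in\{k,k+1\}$,

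$$\|w_l-w_*\|\le C_4\Delta,\qquad|f(x_l)-f(x_*)|\le C_4\Delta^2. \tag{37}$$

There are at most $|Z|$ visits. Outside them lie at most $|Z|$ weak iterations and at most $|Z|+1$ runs of strong iterations, that is, at most $C/\Delta$ iterations in all.

*Free iterations within a visit.* Fix $\tau\in(\max\{\theta,\eta\},1)$. For small $\Delta$, (37) allows us to apply Lemmas 4.3 and 2.1 to each free iteration of the visit. They give $t_k\le CR(w_k)$ and $D(w_{k+1})\le\tau D(w_k)$. Consequently, over any run of free iterations within a visit,

$$\sum_kR(w_k)\le C\Delta. \tag{38}$$

*Binding iterations within a visit.* Let $k$ belong to the visit to $w_*$, and let $\ell$ and $\Gamma$ be as in Lemma 4.4. By (27) and (37), the values $|\ell(x_k)|$, $|\ell(y_k)|$ and $|\ell(x_{k+1})|$ are at most $C_5\Delta^2$. Fix

$$\rho=\max\{2\Gamma,\ 2K_4(1+\Lambda)+2,\ 8(C_5+\Gamma C_4^2)\},$$

which is independent of $\Delta$. For small $\Delta$, Lemma 4.4 applies with $x=x_k$ and $y=y_k$. By (31) and (27), its point $p$ satisfies

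$$\|p-y_k\|\le\Delta/2+3\|x_k-y_k\|\le\Delta.$$

So $p$ is feasible for (15). By (3) and (16),

$$\|h(x_{k+1})-h(p)\|\le K_2g_k^2+\gamma t_k^2+\gamma\|p-y_k\|^2.$$

We use this bound and $\|\lambda_k-\lambda_*\|\le C_4\Delta$ to replace $\lambda_k$ by $\lambda_*$ in the Lagrangians of (18). If $C_4\gamma\Delta\le1$, the result is

$$\begin{aligned}\ell(x_{k+1})&\le\ell(p)+\tfrac\rho2\|p-y_k\|^2+C\Delta(g_k^2+t_k^2)\\&\le\psi(p)+\rho\|x_k-y_k\|^2+C\Delta(g_k^2+t_k^2).\end{aligned}$$

By (5), $\alpha\le Ca_k$ and $\|x_k-y_k\|\le K_1a_k$. Therefore (32) yields

$$\ell(x_{k+1})\le\ell(x_k)-c\|x_k-x_*\|^2+E_k,\qquad E_k=Ca_k^2+C\Delta(g_k^2+t_k^2). \tag{39}$$

We always have $E_k\le C\Delta^3$. For a free iteration, $a_k$, $g_k$ and $t_k$ are also at most $CR(w_k)$, so $E_k\le C\Delta^2R(w_k)$. By (38), the errors over an entire free run add up to at most $C\Delta^3$, however long the run is.

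Take a finite initial segment of the visit, containing $J$ binding iterations. It has at most $J+1$ maximal free runs, so its total error is at most $C(J+1)\Delta^3$.

A binding iteration has $\|x_{k+1}-x_k\|\ge\Delta-C\Delta^2\ge\Delta/2$. Thus $x_k$ or $x_{k+1}$ is at distance at least $\Delta/4$ from $x_*$. Each index is obtained in this way from at most two binding iterations, and only the last iteration can give an index outside the segment. So at least $(J-1)/2$ iterations of the segment have $\|x_k-x_*\|\ge\Delta/4$. Summing (39), we obtain

$$c\,(J-1)\Delta^2/32\le2C_5\Delta^2+C(J+1)\Delta^3.$$

For small $\Delta$, this bounds $J$ by a constant. Statement (a) follows.

The exceptional iterations in (a) have total length at most $(C/\Delta)K_0\Delta$. Each free run has length at most $C\Delta$ by (38). This proves (b).

Along each free run, $D$ decreases geometrically. If $\theta=\eta=0$, Lemma 2.1 also gives $R(w_{k+1})\le CR(w_k)^2$, with $CR(w_k)\le1/2$ for small $\Delta$. This proves (c). □

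The following is our main result.

**Theorem 4.2.** Let $\Omega$ be compact and convex, and assume (2), A1 and A2. Let the radii follow Rule 1 with $\Delta\le\bar\Delta$, or Rule 2 with any $\Delta_0>0$. Let $\{w_k\}$ be an infinite sequence generated by Algorithm 3.1 from an arbitrary $w_0\in\Omega\times\mathbb R^m$. Then:

(a) The radius is eventually constant, and only finitely many iterations are binding.

(b) The whole sequence converges to a critical pair $w_*$.

(c) Estimate (12) holds. If iteration $k$ satisfies (5) and (17) with tolerances $\theta_k\le\theta$ and $\eta_k\le\eta$, then (13) holds for large $k$. In particular, the convergence is Q-superlinear if $\theta_k+\eta_k\to0$, and Q-quadratic if $\theta_k+\eta_k=O(R(w_k))$.

(d) If $K_4=0$, then $f(x)\ge f(x_*)+c\|x-x_*\|^2$ for all $x\in F$ near $x_*$.

*Proof.* We first show that the radius is eventually constant and that $\sum t_k<\infty$. Under Rule 1, this follows from Lemma 4.1 and Theorem 4.1(b).

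Under Rule 2, suppose that there are infinitely many halvings. Then $\Delta_k\to0$, so (23) eventually holds. Consider a later halving that produces a radius $\Delta\le\bar\Delta$ for which $1/\Delta$ exceeds the constant in Theorem 4.1(b). The lengths accumulated with this radius never exceed $1/\Delta$, so no further halving occurs. This is a contradiction. Hence there is a final radius $\Delta$, and the subsequent lengths add up to at most $1/\Delta$.

In both cases $t_k\to0$, which proves (a). In the rest of the proof the final radius need not be small, and constants may depend on the sequence.

Since $h$ is Lipschitz on $\Omega$, we have $a_{k+1}\le\theta a_k+Ct_k$, and so $\sum a_k<\infty$. As $\|x_{k+1}-x_k\|\le K_1a_k+t_k$, the points $x_k$ converge to some $x_*\in F$.

For large $k$, (26) holds with $v=0$ and $t_k\to0$. So the multipliers are bounded. Free iterations satisfy (7), and therefore (10) and (11) give

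$$\|G(w_{k+1})\|\le\eta\|G(w_k)\|+C(a_k+t_k).$$

Thus $R(w_k)\to0$. Every accumulation point of $\{w_k\}$ is a critical pair with primal part $x_*$, and by Lemma 3.1 there is only one such pair. This proves (b).

Lemmas 4.3 and 2.1 now apply for all large $k$, with any $\tau\in(\max\{\theta,\eta\},1)$. By A2, $R(w_k)$ and $\|w_k-w_*\|$ are bounded by constant multiples of each other. This proves (c).

Finally, let $K_4=0$. Fix $x\in F$ with $r=\|x-x_*\|>0$ small. Let $p_k$ be the point given by Lemma 4.4 for this $x$, for $y=y_k$ and for $\rho=2\Gamma$. By (31), $\limsup\|p_k-x\|^2\le3r^2$. So $p_k$ is feasible for (15) when $r$ is small and $k$ is large.

By (18), $L(x_{k+1},\lambda_k)\le L(p_k,\lambda_k)$, whence $\liminf\ell(p_k)\ge0$. The corresponding values of $\alpha$ tend to $\|h'(x_*)(x-x_*)\|+r^2$, which is at most $(\gamma+1)r^2$ by (3). Passing to the limit in (32), we get

$$0\le f(x)-f(x_*)-cr^2+Cr^4.$$

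This proves (d). □

When the critical pairs are not isolated, some condition such as (8) is needed (Example 5.2). It suffices to impose it at the end.

**Theorem 4.3.** Let $\Omega$ be compact and convex. Assume (2), A1, and Hypothesis H at every critical pair, with common parameters. Under Rule 1 with $\Delta$ sufficiently small, every infinite sequence generated by Algorithm 3.1 contains a pair with $S(w_k)\le\sqrt\Delta$. From any such pair, the iteration (5)–(8) can be continued indefinitely and has the convergence properties of Theorem 2.1.

*Proof.* By Lemma 4.1 we may suppose that (23) holds initially. Since $f$ is bounded below, (28) forces $\|v_k\|<2C_2\Delta$ for some $k\ge k_1$. By (29), $S(w_{k+1})\le C\Delta\le\sqrt\Delta$.

For small $\Delta$, the sets $\{w\mid S(w)\le\sqrt\Delta\}$ are uniformly bounded, by (19). Since $R\le S$ and $R$ is continuous, they are eventually contained in any given neighborhood of $Z$. We take the union of the neighborhoods provided by Theorem 2.1. □

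## 5 Genericity and Examples

For $(b,d)\in\mathbb R^m\times\mathbb R^n$, consider

$$\min f(x)-\langle d,x\rangle\quad\text{s.t.}\quad h(x)=b,\ x\in\Omega. \tag{40}$$

Genericity arguments for such families go back to Spingarn and Rockafellar ([18]); see [19] for a nonsmooth convex version. We apply one to Robinson's normal map ([20]), which requires no smoothness beyond (2).

**Theorem 5.1.** Let $\Omega$ be closed and convex, and assume (2).

(a) For almost every $(b,d)$, problem (40) satisfies A2, and Hypothesis H holds at each of its critical pairs.

(b) If $\Omega$ is semialgebraic and $h$ is of class $C^n$ near $\Omega$, then (40) satisfies A1 for almost every $b$.

Hence, if $\Omega$ is compact and the conditions in (b) hold, Theorem 4.2 applies to (40) for almost every $(b,d)$ for which this problem is feasible.

*Proof.* The map

$$\Psi(\xi,\lambda)=\big(h(P\xi),\ \nabla L(P\xi,\lambda)+\xi-P\xi\big)$$

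is locally Lipschitz from $\mathbb R^{n+m}$ into itself. Let $E$ be the set where it is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula ([21]), the measure of $\Psi(E)$ is at most $\int_E|\det\Psi'|=0$.

Fix $(b,d)\notin\Psi(E)$, and let $G$ and $R$ refer to (40). To each pair $w$ we associate $\xi=x-\nabla L(w)+d$, so that $P\xi=x+G(w)$. For bounded multipliers, (2) gives, locally in $x$,

$$\|\Psi(\xi,\lambda)-(b,d)\|\le CR(w).$$

In particular, a critical pair $w_*$ gives a point $(\xi_*,\lambda_*)$ with $\Psi(\xi_*,\lambda_*)=(b,d)$. At this point $\Psi$ has a nonsingular derivative. So, for $w$ near $w_*$,

$$\|\xi-\xi_*\|+\|\lambda-\lambda_*\|\le C\|\Psi(\xi,\lambda)-(b,d)\|\le CR(w).$$

Since $\|x-x_*\|\le\|G(w)\|+\|\xi-\xi_*\|$, A2 follows.

If $-\nabla h(x_*)\nu\in N_\Omega(x_*)$, then $\lambda_*+s\nu$ is a multiplier for all $s\ge0$, and isolatedness forces $\nu=0$. Thus Robinson's qualification holds at $x_*$, and so do both bounds in (14). Theorem 2.2 completes the proof of (a).

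A semialgebraic set is a finite union of $C^\infty$ manifolds ([22]). By Sard's theorem, almost every $b$ is a regular value of the restriction of $h$ to each of them. Let $x$ be feasible for such a $b$, and let $T$ be the tangent space at $x$ of a manifold that contains it. Then $h'(x)T=\mathbb R^m$, and every vector of $N_\Omega(x)$ is orthogonal to $T$. So $-\nabla h(x)\nu\in N_\Omega(x)$ implies $\nu=0$. □

The following examples show that three of the conditions in Theorem 4.2 cannot simply be omitted. In all of them $\Omega=[-3,3]^2$, with coordinates $(s_1,s_2)$. The set $B_k$ is the ball of radius $\Delta_k\le1$, and $\lambda_k=0$, $u_k=0$ and $K_1\ge1$.

**Example 5.1.** *A constant radius must be small.* Let $f=s_1$ and $h=s_1^2+s_2^2-1$. Assumptions A1 and A2 hold. Take $\Delta\ge1/K_1$ and $x_k=(-\Delta,1)$.

The point $y_k=(0,1)$ satisfies (5), because $\Delta\le K_1\Delta^2$. The global solution of (15) is again $(-\Delta,1)$, with $v_k=(-1,0)$ and $\lambda_{k+1}=0$. So the sequence can remain at an infeasible point.

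**Example 5.2.** *Hypothesis H cannot replace A2.* Let $f=0$ and $h=s_1^2+s_2^2-1$. Then A1 holds, $Z=F\times\{0\}$, and (14) holds at every critical pair.

Start on the circle and take $y_k=x_k/\|x_k\|$. Obtain $x_{k+1}$ by a counterclockwise tangent step of length $\Delta_k$. This point solves (15) exactly. Under either rule $\sum\Delta_k=\infty$, so the iterates go around the circle forever.

**Example 5.3.** *Condition (18) cannot be dropped.* Let $f=-s_1^2/2$ and $h=s_2$. Assumptions A1 and A2 hold. For any constant radius $\Delta\le1$, take

$$x_k=y_k=((-1)^k\Delta/2,\,0),\qquad v_k=x_{k+1}.$$

Each $x_{k+1}$ is an exact stationary point of (15), and $L(x_{k+1},0)\le L(y_k,0)$. Yet the sequence does not converge. The same cycle occurs with cubes, where it passes the subproblem stopping tests of [1].

## 6 Conclusions

The hypothesis of the local theorem of Birgin and Martínez amounts to two error bounds. It holds for almost every linear perturbation of the problem, and it yields Q-rates when the tolerances tend to zero.

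On compact problems that satisfy A1 and A2, the conclusions of that theorem extend to arbitrary initial pairs. It is enough to bound the tangent step and to solve the subproblems in the sense of (16)–(18), provided that restoration succeeds. With a small constant radius $\Delta$, the bound is binding only $O(1/\Delta)$ times after the initial stage of Lemma 4.1. For this class of problems, the results confirm the role that [1] attributed to steplength control on experimental grounds.

The threshold $\bar\Delta$ is not explicit, and we do not claim that the parameter values used in [1] lie below it. Rule 2 makes it unnecessary to know this threshold. The numerical performance of that rule has not been tested here.
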